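# The Price of Spare Capacity: A Square-Root Law for Stable Concept Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept attribution splits the change in an LLM representation between two contexts into contributions of individual concepts. Recent work proves stable identifiability using local directness, which requires the concept spaces in any two supports to be independent. Its stability constant grows with the number of supports, which can be exponential in the sparsity. We determine how much of this loss is necessary. Suppose that sizes and condition numbers are at most $N$, and that the changes on each true support are dominated by a Gaussian-smoothed law. Let a locally direct candidate activate at most $e$ dimensions more than the truth. We prove that the candidate differs from a fixed linear recoding of the true contributions by at most $N^{O(\sqrt{1+e})}$ times its reconstruction error, regardless of the number of supports. When $e=0$ and the true concepts are locally direct and often observed apart, inverse-polynomial error suffices to recover the contributions. We then show that the square root is optimal once $N$ exceeds a fixed polynomial in $e$. For three orthogonal concepts with nearly Gaussian changes, we construct a locally direct candidate that has error $N^{-\Omega(\sqrt e)}$ and a smaller group norm than the truth, yet is far from every linear recoding.

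## 1 Introduction

Interpreting a large language model (LLM) through a sparse decomposition is informative only if the data determine that decomposition. Differences between paired contexts are a promising source of such guarantees (Joshi et al., 2026). Concept Attribution Analysis (ConAn; Anonymous, 2026) identifies multidimensional concept contributions from these differences, even when several concepts always change at once. Since fitted models reconstruct only approximately, the value of the guarantee depends on how much error it tolerates.

**Challenges.** ConAn matches each true change space to a candidate space by a covering argument over all candidate supports. When all $s$-subsets of $K$ concepts occur, its error tolerance is at most of order $\binom Ks^{-3/2}$. The covering argument does not use local directness, so the loss might be an artifact. Fitted models also have spare capacity. In one ConAn experiment, 10.7 blocks are active on average although only three concepts change on average (its Table 2). Surplus blocks could make a wrong model reconstruct very accurately.

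**Key insight.** Consider a candidate that reconstructs points on a line, although none of its active spaces comes close to containing the line. It must then encode the position digit by digit, with blocks of decreasing magnitude. We show that local directness forces the blocks at each magnitude to record all earlier digits as well. Encoding $m$ digits therefore costs about $1+2+\dots+m$ active blocks.

**Contributions.** Sec. 2 formulates stability for candidates with $e$ spare dimensions. Under polynomial conditioning and a smoothness assumption, Sec. 3 replaces the covering constant by $N^{O(\sqrt{1+e})}$. Sec. 4 gives a matching example for $N\ge\mathrm{poly}(e)$. It also shows that the square root is specific to ConAn's two-support condition. For a Gaussian change in a plane, the optimal covering constant is as follows.

| Directness is required on | Optimal constant, for $e\ge1$ and $N\ge \mathrm{poly}(e)$ |
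|---|---|
| each single support | $N^{\Theta(e)}$ |
| unions of two supports | $N^{\Theta(\sqrt e)}$ |
| unions of three supports | $N^{O(1)}$ |

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries: Concept Change Contributions

We use the framework of Anonymous (2026). A *decomposition* is a family of Euclidean random vectors $G_1,\dots,G_K$, none almost surely zero, defined on context pairs with law $\Pi$. Let $U_k$ be the smallest subspace containing $G_k$ almost surely, and put

$$d=\sum_kG_k,\qquad S=\{k:G_k\ne0\},\qquad V_T=\sum_{k\in T}U_k.$$

A *support* is a value of $S$ with positive probability. Tildes denote a candidate decomposition. Its family of supports is $\mathcal R$, and its reconstruction error is $\varepsilon=\|d-\tilde d\|_{L^2}$.

A *code* is a tuple $g=(g_j)$ with $g_j\in\tilde U_j$ and norm $\|g\|^2=\sum_j\|g_j\|^2$. The candidate is *$\alpha$-direct* if

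$$\Big\|\sum_jg_j\Big\|\ge\alpha\|g\|\quad\text{whenever } g \text{ is supported in }R\cup R'\text{ with }R,R'\in\mathcal R.\tag{1}$$

The same definition applies to the truth. ConAn imposes three conditions on both decompositions:

- *Local directness:* Eq. (1) holds for some $\alpha>0$.
- *Conditional richness:* given a maximal support $T$, the sum is not concentrated on finitely many proper subspaces of $V_T$.
- *Support intersection:* every singleton is an intersection of maximal supports.

Its Theorem C.10 gives errors proportional to $\varepsilon/(\kappa(M)\sqrt p)$. Here $M$ bounds the number of maximal supports, $p$ lower-bounds their probabilities, and $\kappa(M)$ lower-bounds the conditional $L^2$ distance to any $M$ hyperplanes of $V_T$. If $\dim V_T\ge2$, equally spaced normals in a plane show that $\kappa(M)=O(1/M)$ at bounded signal energy. With $\binom Ks$ maximal supports, $\kappa(M)\sqrt p$ is therefore $O\big(\binom Ks^{-3/2}\big)$.

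### 2.2 Problem Setup: Stability with Spare Capacity

A candidate with spare capacity can split or mix concepts even at zero error. We therefore ask first whether it does so by one fixed linear rule.

**Definition 2.1 (Recoding error).** Let

$$\mathcal E=\inf_{L_1,\dots,L_K}\Big\|\tilde G-\sum_kL_kG_k\Big\|_{L^2},$$

where each $L_k$ is a deterministic linear map from $U_k$ to codes.

Recovery up to a permutation makes $\mathcal E$ small, so a lower bound on $\mathcal E$ also rules out that stronger conclusion. We compare subspaces through

$$\operatorname{gap}(V,W)=\max_{v\in V,\ \|v\|\le1}\operatorname{dist}(v,W).$$

## 3 Theory: A Square-Root Law for Stability

### 3.1 Geometric Intuition for the Square Root

Let $g(t)$ be the candidate's code for the point $u+tv$. Take a point $t_0$ near $t$ and a point $t'$ far from it. The two difference quotients of $g$ based at $t_0$ both represent $v$. They involve three supports, so Eq. (1) does not ordinarily compare them.

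However, the large blocks of $g(t)$ are also active at $t_0$, and its tiny blocks can be discarded. Suppose its intermediate blocks are also the intermediate blocks of $g(t')$. Then two supports suffice, and Eq. (1) forces $v$ to lie near the active space at $t_0$. A candidate that avoids this must use different intermediate blocks at distant points. Those blocks alone then determine the leading digits of $t$.

### 3.2 Stability Analysis

Fix integers $N\ge10$ and $e\ge0$, and put

$$\beta_e=N^{-64\lceil\sqrt{1+e}\,\rceil}.$$

**Assumption 3.1 (Polynomial conditioning).** The candidate is $1/N$-direct and $\tilde K\le N$. Every true support $T$ satisfies $\dim V_T\le N$ and $\mathbb E[(\sum_k\|G_k\|)^2\mid S=T]\le N^2$.

This permits exponentially many supports on either side.

**Assumption 3.2 (Smooth richness).** For every true support $T$, the law of $d$ given $S=T$ is at most $N$ times the law of $X_T+Z_T/N$. Here $X_T$ is some random vector in $V_T$, and $Z_T$ is an independent standard Gaussian on $V_T$.

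Examples include Gaussians with variance at least $N^{-2}$ in every direction of $V_T$. Their mixtures, conditioned on any event of probability at least $1/N$, also qualify.

**Assumption 3.3 (Spare capacity).** The support $S$ can be coupled with a random true support $S^+\supseteq S$ such that $\Pr(S^+=T)\le N\,\Pi(S=T)$ for all $T$, and almost surely

$$\max_{R\in\mathcal R}\dim\tilde V_R\le\dim V_{S^+}+e.$$

The simplest choice is $S^+=S$. Enlargement lets us measure capacity against the larger true supports when support sizes vary.

Our first result replaces ConAn's covering bound, its Lemma C.11.

**Theorem 3.4 (Covering inequality).** *Let the candidate be $1/N$-direct with $\tilde K\le N$. Let $V$ have dimension $n$, where $1\le n\le N$, and suppose $\dim\tilde V_R\le n+e$ for all $R\in\mathcal R$. Let $Y$ be Gaussian on $V$ with identity covariance and any mean. With probability at least $1-N^{-2}$,*

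$$\operatorname{dist}(Y,\tilde V_R)\ge\beta_e\operatorname{gap}(V,\tilde V_R)\qquad\text{for all }R\in\mathcal R.\tag{2}$$

*Proof sketch.* Large blocks typically occupy $n$ dimensions, which leaves at most $e$ small blocks. Among about $\sqrt e$ magnitude windows, one contains $O(\sqrt e)$ blocks. Its contents take $N^{O(\sqrt e)}$ values, and each value confines $Y$ to a short interval on a line. Small gaps reduce to this case after projecting out shared blocks. See Appendix C.3.

**Theorem 3.5 (Stability with spare capacity).** *Under Assumptions 3.1–3.3,*

$$\mathcal E\le N^5\beta_e^{-1}\varepsilon=N^{O(\sqrt{1+e})}\,\varepsilon.$$

*Proof sketch.* Theorem 3.4 gives each true support a nearby candidate space. Local directness makes the resulting linear codes consistent across supports. See Appendix C.4.

**Corollary 3.6 (Recovery at matched capacity).** *Suppose Assumptions 3.1–3.3 hold with $e=0$. Suppose also that the truth is $1/N$-direct, $2\le K\le N$, and $\Pr(k\in S^+,\,l\notin S^+)\ge1/N$ for all $k\ne l$. If $\varepsilon<N^{-73}$, there are disjoint nonempty sets $J_1,\dots,J_K\subseteq[\tilde K]$ such that*

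$$\Big(\sum_k\Big\|G_k-\sum_{j\in J_k}\tilde G_j\Big\|_{L^2}^2\Big)^{1/2}\le N^{73}\varepsilon.$$

*If also $\tilde K\le K$, then $\tilde K=K$ and these sets define a permutation.*

**Discussion: Comparison with Prior Work.** ConAn's Gaussian generator draws a size uniformly from $\{2,\dots,s\}$, with $s<K$, and then a uniform support of that size. Let $S^+$ be a uniform superset of size $s$. Its law is at most $s-1$ times that of $S$, and it separates any two concepts with probability at least $1/K$. For polynomially conditioned instances at matched capacity, Corollary 3.6 thus replaces the tolerance $\binom Ks^{-3/2}$ by an inverse polynomial. It needs neither richness nor support intersection of the candidate.

Garfinkle & Hillar (2019) also use a covering argument over all candidate supports, though they impose no directness on the candidate. Nelson et al. (2026) impose a two-support isometry condition and prove convergence with the sparsity and distribution held fixed. To our knowledge, neither the square-root upper bound nor its matching example was previously known.

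## 4 Construction: Accurate Reconstruction with Wrong Concepts

The example uses one block for every pair of digit positions and every pair of digit values. Let $\mathcal N(G)=\mathbb E\sum_k\|G_k\|$ be ConAn's group-sparsity criterion.

**Theorem 4.1 (Optimality of the square root).** *There is an absolute constant $N_0$ such that the following holds for $e\ge1$ and $N\ge\max\{N_0,(9e)^{11}\}$. There exist a truth with three orthogonal scalar concepts changing in pairs, and a candidate with scalar blocks, such that:*

1. *Assumptions 3.1–3.3 hold. Both decompositions satisfy local directness, conditional richness and support intersection.*
2. *$\|d\|_{L^2}\le2$ and $\varepsilon\le N^{-\sqrt e/12}$, but $\mathcal E\ge1$.*
3. *For a standard Gaussian on $V_{\{1,2\}}$, Eq. (2) with $N^{-\sqrt e/72}$ in place of $\beta_e$ fails with probability at least $1/2$.*
4. *$\mathcal N(\tilde G)\le0.8\,\mathcal N(G)$, while all disjoint $J_1,J_2,J_3$ satisfy*

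$$\sum_k\Big\|G_k-\sum_{j\in J_k}\tilde G_j\Big\|_{L^2}^2\ge0.35\sum_k\|G_k\|_{L^2}^2.$$

*Proof sketch.* We expand the slope of a change to $m\asymp\sqrt e$ digits. Extra coordinates check that the pair blocks agree about each digit. On two supports, the checks force every differing digit to use the same interpolation weight. The signal coordinates determine that weight, which gives local directness. See Appendix C.5.

The group norm therefore prefers a candidate that no regrouping can repair. ConAn's selection theorem (its Theorem 3.7) excludes such candidates at zero error, but they already exist at error $N^{-\sqrt e/12}$.

**Proposition 4.2 (One or three supports).**

1. *If Eq. (1) holds with $\alpha=1/N$ on unions of three supports, Theorems 3.4 and 3.5 hold with $\beta_0$ in place of $\beta_e$.*
2. *If it is required only on single supports, Theorem 3.4 holds with $N^{-(n+e+3)}$ in place of $\beta_e$. It fails with $N^{-e/72}$ when $n=2$, $e\ge1$ and $N\ge\max\{N_0,(4e)^{22}\}$.*

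The proof is in Appendix C.6.

## 5 Discussion

Under smooth richness and polynomial conditioning, worst-case stability is governed by spare active dimensions, and the exponent is their square root. Two restrictions restore polynomial stability: limiting the active dimension, and enforcing directness on triples of supports. Whether either makes a useful training constraint is an empirical question that we leave open.

# Appendix

## A Related Work

**Stability in Sparse Dictionary Learning.** Directness on pairs of supports and recovery by intersections appear for scalar atoms in Garfinkle & Hillar (2019). Our Lemma C.1 is a version of ConAn's Lemma C.13, and Corollary 3.6 follows its intersection strategy. At zero error, Peng, Kleinberg & Garg (2026) use the finite-cover argument to express one dictionary sparsely in another with a different sparsity budget. Theorem 3.5 quantifies this kind of conclusion. Awasthi & Vijayaraghavan (2018) obtain polynomial identifiability using restricted isometry, random signs and co-occurring triples of atoms. G.-J. Peng (2026) determines the effect of atom separation for Bernoulli–Gaussian dictionaries of fixed size.

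**Proximity Gaps and Local Consistency.** Theorem 3.4 is a Euclidean relative of correlated agreement for linear codes (Ben-Sasson et al., 2023), with the dictionary's kernel playing the role of the code. The proof of Proposition 4.2(1) adapts an argument of Roth and Zémor for one third of the minimum distance, presented by Diamond & Posen (2024). Pair tables with consistent marginals are familiar from relaxations of the type introduced by Sherali & Adams (1990). Our additions are their multiscale weighting and the window argument of Lemma C.3.

## B Limitations

The results concern populations and give no algorithm. The exponents are sharp only up to absolute factors, and our constants are too large to improve numerical guarantees at ConAn's experimental sizes. Smooth richness is stronger than conditional richness.

The example has a polynomially small directness constant. For constant $\alpha$, Remark C.5 rules out a polynomial covering inequality but does not determine the exponent. Part 3 of Theorem 4.1 uses an exact Gaussian. Parts 2 and 4 use a Gaussian conditioned on an event of probability $1-o(1)$. The optimal $L^2$ constant for exactly Gaussian changes remains open.

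## C Proofs

### C.1 Notation and Formal Setup

Call an index set *admissible* if it is contained in a candidate support. For admissible $Q$, let $P_Q$ be the orthogonal projector onto $\tilde V_Q$. Let $C_Qy$ be the unique code supported in $Q$ with sum $P_Qy$. This code is linear in $y$. Directness also gives $\dim\tilde V_Q=\sum_{j\in Q}\dim\tilde U_j$, where every summand is positive.

We use two standard facts about gaps. A gap below one implies $\dim V\le\dim W$, and the gap is symmetric between spaces of equal dimension.

We also use the following bound.

**(F)** If a Borel set meets every unit interval in measure at most $\theta$, it has probability at most $2\theta$ under a unit-variance Gaussian or the standard Cauchy law.

Indeed, partition the line into unit intervals starting from the mode. The suprema of the density $f$ on these intervals sum to at most $1+2\max f\le2$.

### C.2 Lemmas

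In Lemmas C.1 and C.2, the candidate is $1/N$-direct and $\tilde K\le N$.

**Lemma C.1 (Intersections).** *If $Q$ is the intersection of a nonempty family $\mathcal Q$ of admissible sets, then for every $y$,*

$$\operatorname{dist}(y,\tilde V_Q)\le N^3\max_{R\in\mathcal Q}\operatorname{dist}(y,\tilde V_R).$$

*Proof.* Call the maximum $\delta$ and fix $R_0\in\mathcal Q$. Eq. (1) gives $\|C_{R_0}y-C_Ry\|\le2N\delta$ for all $R\in\mathcal Q$. Each $j\in R_0\setminus Q$ is absent from some $R$, so block $j$ of $C_{R_0}y$ has norm at most $2N\delta$. Deleting these blocks gives distance at most $(1+2N^2)\delta$. ∎

**Lemma C.2 (Spaces of deficient dimension).** *Let $V$ and $Y$ be as in Theorem 3.4. With probability at least $1-2N^{-4}$, every admissible $Q$ with $\dim\tilde V_Q<n$ satisfies $\operatorname{dist}(Y,\tilde V_Q)>N^{-12}$.*

*Proof.* For such $Q$, let $c(Q)\ge1$ count the singular values of $(I-P_Q)|_V$ above $N^{-4}$. If the distance is at most $N^{-12}$, then $c(Q)$ independent Gaussian coordinates lie in $[-N^{-8},N^{-8}]$. This has probability at most $N^{-8c(Q)}$.

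Suppose $Q$ and $Q_0$ are two such sets with $c(Q)=c(Q_0)=c$. Some subspace of $V$ of dimension at least $n-2c$ has gap at most $N^{-4}$ to both $\tilde V_Q$ and $\tilde V_{Q_0}$. By Lemma C.1, its gap to $\tilde V_{Q\cap Q_0}$ is below one. Hence $\dim\tilde V_{Q\cap Q_0}\ge n-2c$, so $|Q\triangle Q_0|\le4c-2$.

At most $N^{4c}$ sets therefore have $c(Q)=c$. The failure probability is at most $\sum_{c\ge1}N^{-4c}\le2N^{-4}$. ∎

**Lemma C.3 (Codes along a line).** *Let $A$ be a linear map on codes with at most $N$ blocks, and let $\mathcal R$ be a family of index sets. Assume that:*

- *$\|Ag\|\le\sum_j\|g_j\|$ for all codes;*
- *$\|Ag\|\ge\|g\|/N$ for codes supported in a union of two members of $\mathcal R$;*
- *$\|v\|\le1$, and $\|Ag-v\|\ge N^{-5}$ for codes supported in one member of $\mathcal R$.*

*Fix $u$ and a subset $E$ of a unit interval. Suppose every $t\in E$ has a code $g(t)$, supported in some $R(t)\in\mathcal R$, with*

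$$\|Ag(t)-u-tv\|\le\beta_e,\qquad \#\{j:0<\|g_j(t)\|\le N^{-32}\}\le e.\tag{3}$$

*Then $E$ has outer measure at most $N^{-7}$.*

*Proof.* We may assume $e\le N$, since Eq. (3) remains true with $\min\{e,N\}$ in place of $e$. Put $\rho=N^{-8}$ and $q=\lceil\sqrt{1+e}\,\rceil\le N/2$, so that $\beta_e=\rho^{8q}$. For $q\le\ell<2q$, define the window

$$W_\ell(t)=\{j:\rho^{4\ell+4}<\|g_j(t)\|\le\rho^{4\ell}\}.$$

These $q$ windows are disjoint and contain at most $e$ blocks in total. Every $t\in E$ thus has a window of size at most $q$. Fix $\ell$ and put $h=\rho^{4\ell}$, so that $\beta_e\le\rho^4h$.

*Step 1: isolated points.* Call $t\in E$ isolated if no $t_0\in E$ satisfies $\rho^2h\le|t-t_0|\le\rho h$. Divide the unit interval into intervals of length $\rho h$. In each, the isolated points have diameter at most $\rho^2h$. Their total outer measure is at most $\rho$.

*Step 2: a window determines the position.* Let $t$ be non-isolated, with $t_0$ as above. Let $t'\in E$ satisfy $W_\ell(t')=W_\ell(t)=:W$. We claim that $|t-t'|\le h/\rho$. Suppose otherwise, so that $|t'-t_0|\ge h/(2\rho)$.

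The lower bound on $A$ gives

$$\|g(t)-g(t_0)\|\le N(\rho h+2\beta_e)\le h.$$

Every block of $g(t)$ with norm above $h$ therefore belongs to $R(t_0)$. Obtain $\bar g$ from $g(t)$ by deleting the blocks of norm at most $\rho^4h$. Then $\bar g$ is supported in $R(t_0)\cup W$. Since $W\subseteq R(t')$, both

$$w=\frac{\bar g-g(t_0)}{t-t_0},\qquad w'=\frac{g(t')-g(t_0)}{t'-t_0}$$

are supported in $R(t_0)\cup R(t')$. They satisfy

$$\|Aw-v\|\le(N+2)\rho^2,\qquad\|Aw'-v\|\le4\rho^5\le\rho^2.$$

Consequently $\|w-w'\|\le N(N+3)\rho^2\le\rho$.

Take $j\notin R(t_0)$. If $j\notin W$, then $w_j=0$. If $j\in W$, then $\|w'_j\|\le h/|t'-t_0|\le2\rho$, so $\|w_j\|\le3\rho$. The restriction of $w$ to $R(t_0)$ therefore has image within $(N+2)\rho^2+3N\rho<N^{-5}$ of $v$. This contradicts the third hypothesis.

*Step 3: counting windows.* There are at most $N^{q+1}$ index sets of size at most $q$. By Step 2, the non-isolated points with a given window have diameter at most $\rho^{4q-1}$. Summing over $\ell$ bounds the outer measure of $E$ by

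$$q\big(\rho+N^{q+1}\rho^{4q-1}\big)\le2q\rho\le N^{-7}.\qquad∎$$

### C.3 Proof of the Covering Inequality

*Proof of Theorem 3.4.* Write $\gamma(Q)=\operatorname{gap}(V,\tilde V_Q)$. Only supports with $\gamma(R)>0$ can violate Eq. (2).

*Step 1: shared blocks.* Assign each such $R$ a core $Q\subseteq R$. If $\gamma(R)\ge N^{-4}$, take $Q=\varnothing$. Otherwise take

$$Q=\bigcap\{R'\in\mathcal R:\gamma(R')\le\gamma(R)\}.$$

In the latter case, Lemma C.1 gives $\gamma(Q)\le N^3\gamma(R)<1$. Hence $\dim\tilde V_Q\ge n$, so $Q\neq\varnothing$ and $|R\setminus Q|\le e$. In both cases,

$$\gamma(R)\le\gamma(Q)\le N^4\gamma(R).\tag{4}$$

The cores form a chain, so there are at most $N+1$ of them.

Fix an orthonormal basis $v_1,\dots,v_n$ of $V$. For each $R$, choose $i$ with $\operatorname{dist}(v_i,\tilde V_R)\ge\gamma(R)/\sqrt n$. The pairs $(Q,i)$ divide the supports into at most $N(N+1)$ classes.

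*Step 2: reduction to a line.* Fix a class. On codes indexed outside $Q$, define

$$Ag=(I-P_Q)\sum_jg_j,\qquad v=\frac{(I-P_Q)v_i}{\gamma(Q)}.$$

Consider the sets $R\setminus Q$ from this class. The first hypothesis of Lemma C.3 is immediate. For the second, $Ag$ is the sum of a code obtained by adjoining blocks in $Q$ to $g$, and Eq. (1) applies to that code. For the third, $\|v\|\le1$, and the relevant distance is $\operatorname{dist}(v_i,\tilde V_R)/\gamma(Q)\ge N^{-5}$ by Eq. (4).

Write $Y=Y'+tv_i$ with $Y'\perp v_i$, and condition on $Y'$. Then $t$ is a unit-variance Gaussian. Put $u=(I-P_Q)Y'/\gamma(Q)$.

*Step 3: bounding failures.* Suppose the conclusion of Lemma C.2 holds and some $R$ in the class violates Eq. (2). Let $g(t)$ be the part of $C_RY/\gamma(Q)$ outside $Q$. By Eq. (4), it satisfies the first condition in Eq. (3).

If $Q\ne\varnothing$, the second condition follows from $|R\setminus Q|\le e$. If $Q=\varnothing$, then $\gamma(Q)=1$. The blocks of norm above $N^{-32}$ sum to within $\beta_e+N^{-31}\le N^{-12}$ of $Y$. By Lemma C.2, their spaces have total dimension at least $n$. At most $e$ other blocks are active, so the second condition holds again.

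Lemma C.3 and (F) bound the probability of this event by $2N^{-7}$. The total failure probability is at most $2N^{-4}+2N(N+1)N^{-7}\le N^{-2}$. ∎

### C.4 Proof of Contribution Stability

*Proof of Theorem 3.5. Step 1: nearby candidate spaces.* For each true support $T$, choose $R_T\in\mathcal R$ minimizing $\operatorname{gap}(V_T,\tilde V_R)$, and call the minimum $\gamma_T$. It is nondecreasing in $T$, and it vanishes if $T$ is empty.

Let $T$ be a nonempty value of $S^+$. Apply Theorem 3.4 to $NX_T+Z_T$, conditionally on $X_T$. By Assumption 3.2, given $S=T$, we have $\|d-\tilde d\|\ge\beta_e\gamma_T/N$ with probability at least $1-1/N\ge1/2$. Thus

$$\gamma_T^2\le2N^2\beta_e^{-2}\,\mathbb E\big[\|d-\tilde d\|^2\mid S=T\big].$$

Averaging with Assumption 3.3 gives

$$\|\gamma_S\|_{L^2}\le\|\gamma_{S^+}\|_{L^2}\le N^2\beta_e^{-1}\varepsilon.\tag{5}$$

*Step 2: one linear rule.* Let $J_1,\dots,J_K$ be any admissible sets, and put $\eta_k=\operatorname{gap}(U_k,\tilde V_{J_k})$. On $\{S=T\}$, Eq. (1) gives

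$$\|\tilde G-C_{R_T}d\|\le N\big(\|d-\tilde d\|+\gamma_T\|d\|\big),$$

$$\|C_{R_T}G_k-C_{J_k}G_k\|\le N(\gamma_T+\eta_k)\|G_k\|\qquad(k\in T).$$

Since $C_{R_T}$ is linear, almost surely

$$\Big\|\tilde G-\sum_kC_{J_k}G_k\Big\|\le N\|d-\tilde d\|+N\sum_{k\in S}(2\gamma_S+\eta_k)\|G_k\|.\tag{6}$$

Choose $J_k=R_T$ for a true support $T\ni k$ minimizing $\gamma_T$. Then $\eta_k\le\gamma_S$ whenever $k\in S$. Assumption 3.1 and Eq. (5) yield

$$\mathcal E\le N\varepsilon+3N^2\|\gamma_S\|_{L^2}\le N^5\beta_e^{-1}\varepsilon.\qquad∎$$

*Proof of Corollary 3.6.* Put $\delta=N^{67}\varepsilon$ and $\eta=N^3\delta$. Call a value $T$ of $S^+$ good if $\gamma_T\le\delta$. By Eq. (5) and Markov's inequality, $S^+$ is bad with probability at most $N^{-2}$. The separation hypothesis then shows that good supports containing $k$ exist and intersect in $\{k\}$.

For good $T$, we have $\gamma_T<1$ and $e=0$. Hence $V_T$ and $\tilde V_{R_T}$ have equal dimension, and both gaps between them are at most $\delta$. Define

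$$J_k=\bigcap_{T\ni k,\ T\text{ good}}R_T.$$

Lemma C.1, applied once to the candidate and once to the truth, bounds both gaps between $U_k$ and $\tilde V_{J_k}$ by $\eta<1$. In particular, $J_k\ne\varnothing$.

Suppose $j\in J_k\cap J_l$ with $k\neq l$. A unit vector in $\tilde U_j$ is then within $\eta$ of both $U_k$ and $U_l$. Lemma C.1 for the true sets $\{k\}$ and $\{l\}$ gives $1\le N^3\eta=N^{73}\varepsilon$, a contradiction. The sets $J_k$ are therefore disjoint.

By Eqs. (5) and (6), $\Delta=\tilde G-\sum_kC_{J_k}G_k$ has $L^2$ norm at most $2N^{72}\varepsilon$. Finally,

$$\sum_{j\in J_k}\tilde G_j-G_k=\sum_{j\in J_k}\Delta_j+(P_{J_k}-I)G_k.$$

The total error is at most $\sqrt N\|\Delta\|_{L^2}+N\eta\le N^{73}\varepsilon$. ∎

### C.5 Proof of Optimality

**Digits.** Fix integers $m\ge3$ and $b\ge\max\{m^2,100\}$, so that $m\le b/10$. Let

$$\mathcal D_1=\{-b^2,\dots,b^2-1\}\setminus\{-1,0\},\qquad\mathcal D_i=\{0,\dots,b-2\}\quad(2\le i\le m).$$

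For a string $x\in\prod_i\mathcal D_i$, put $t(x)=\sum_ix_ib^{-i}$ and $I_x=[t(x),t(x)+b^{-m})$. These intervals are disjoint, and $1/b\le|t(x)|\le b$. If $x$ and $x'$ first differ at position $k$, then

$$|t(x)-t(x')|\ge b^{-k}\Big(1-\frac{b-2}{b-1}\Big)\ge b^{-k-1}.\tag{7}$$

For a standard planar Gaussian $Y$, the slope $Y_2/Y_1$ is Cauchy. It lies in $\bigcup_xI_x$ with probability at least $1-2m/b$. Indeed, the restriction on the first digit removes probability at most $4/(\pi b)$, and each later restriction removes at most $2/b$ by (F).

**Atoms.** Consider collections $\mu$ of tables $\mu_{ij}\in\mathbb R^{\mathcal D_i\times\mathcal D_j}$, for $1\le i<j\le m$. Let $\mu_1$ be the vector of row sums of $\mu_{12}$. For $j\ge2$, let $\mu_j$ be the vector of column sums of $\mu_{1j}$. Put $z_i=\sum_a\mu_i(a)$.

Define a linear map $\Phi$ with two *signal coordinates*

$$\Big(z_1,\ \sum_ib^{-i}\sum_aa\,\mu_i(a)\Big)$$

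and, for every $i<j$, the vectors of *check coordinates*

$$b^{-j}\big(\operatorname{rowsums}(\mu_{ij})-\mu_i\big),\qquad b^{-j}\big(\operatorname{colsums}(\mu_{ij})-\mu_j\big).$$

The *atom* of a table cell is the image of its indicator under $\Phi$. Each atom spans one candidate block. Let $R_x$ consist of the cell $(x_i,x_j)$ in each table $(i,j)$. The $\binom m2$ atoms of $R_x$ sum to $(1,t(x))$, with all checks zero.

Call the atoms of table $(1,2)$ *leading*. They have norm at most $1+b+2mb^{-3}\le2b$. An atom of table $(i,j)$ with $j\ge3$ has signal norm at most $b^{1-j}$ and at most $m$ nonzero checks, each of size at most $b^{-j}$. Its norm is therefore at most $2b^{1-j}$. Thus every atom of table $(i,j)$ has norm at most $2b^{3-j}$, and the nonleading atoms of $R_x$ have total norm at most $1/b$.

Suppose $\mu$ is supported in one $R_x$ and all its checks have absolute value at most $\delta$. The row check of table $(1,j)$ gives $|z_j-z_1|\le b^j\delta$. Its signal is therefore

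$$\big(z_1,\ z_1t(x)+r\big),\qquad|r|\le mb\delta.\tag{8}$$

If $\Phi\mu$ is within $\delta$ of the second signal unit vector, Eq. (8) gives $1-\delta\le(b+mb)\delta$. For the signal plane $V$, this proves

$$\operatorname{gap}(V,\tilde V_{R_x})\ge b^{-2}.\tag{9}$$

**Lemma C.4 (Directness of pair tables).** *All atoms are nonzero, and the supports $R_x$ satisfy Eq. (1) with $\alpha=b^{-7}$.*

*Proof.* It suffices to consider $\mu$ supported in $R_x\cup R_{x'}$ with $x\ne x'$ and $\|\Phi\mu\|\le1$. Then $|z_1|\le1$. Table $(1,j)$ has at most two nonzero row checks, so $|z_j|\le3b^j$.

Let $D=\{i:x_i\ne x'_i\}$ and $k=\min D$. Put $\lambda_i=\mu_i(x'_i)$ for $i\in D$. For $j\in D\setminus\{k\}$, the entry $\mu_{kj}(x'_k,x'_j)$ equals both its row sum and its column sum. The corresponding checks give $|\lambda_j-\lambda_k|\le2b^j$.

The second signal coordinate equals $\lambda_k(t(x')-t(x))+r$, where

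$$r=\sum_ib^{-i}x_iz_i+\sum_{j\in D\setminus\{k\}}b^{-j}(x'_j-x_j)(\lambda_j-\lambda_k).$$

We have $|r|\le b+5b(m-1)$, so Eq. (7) gives $|\lambda_k|\le5mb^{k+2}$. Since $k=\min D$, every entry of every $\mu_i$ is now at most $(5mb^2+5)b^i$ in absolute value.

Each table has at most two nonzero entries, so each such entry is alone in its row or in its column. The checks then bound the entries of $\mu_{ij}$ by $6mb^{j+2}$. By homogeneity, $\Phi$ is injective on these cells, so their atoms are nonzero. The associated code has at most $m^2$ nonzero blocks, each of norm at most $12mb^5$. Its norm is at most $12m^2b^5\le b^7$. ∎

*Proof of Theorem 4.1.* Let $m$ be the largest integer with $\binom m2\le e+2$, and let $b=\lfloor N^{1/11}\rfloor$. Then $m\ge3$ and $e\le m^2\le9e\le b$. Taking $N_0$ large ensures $b\ge\max\{100,3N^{1/12}\}$. Below, $o(1)$ refers to $b\to\infty$, uniformly in $m\le\sqrt b$.

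*Step 1: three planes.* Place one copy of the construction over each coordinate plane of $\mathbb R^3$, using separate check coordinates. There are at most $b^5$ atoms.

Consider $\mu$ and $\mu'$ on single supports from different copies, with $\|\Phi\mu+\Phi'\mu'\|\le1$. All checks are at most one in absolute value. One signal coordinate of the first copy is not shared with the second. Eq. (8) and $|t(x)|\ge1/b$ therefore give $|z_1|\le2mb^2$, and hence $\|\Phi\mu\|\le5mb^3$. The same holds for $\mu'$. By Lemma C.4, the combined code has norm at most $10mb^{10}\le b^{11}$. The whole family is thus $1/N$-direct.

*Step 2: the decompositions.* Choose one of the three planes uniformly. In it, draw a standard Gaussian $Y$ conditioned on $Y_2/Y_1\in\bigcup_xI_x$. Set $d=Y$, and let $G_k$ be its component on axis $k$.

When $Y_2/Y_1\in I_x$, give the atoms of $R_x$ in that copy the coefficients $Y_1(1+\xi_{ij})$. The $\xi_{ij}$ are uniform on $[-b^{-m-2},b^{-m-2}]$, independent of each other and of $Y$. Both decompositions can be realized as endpoint differences by pairing every outcome with a reference context whose contributions are zero.

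The true conditional densities are at most twice the Gaussian density. Assumptions 3.1–3.3 hold with $S^+=S$, and the truth satisfies ConAn's three conditions. Given a candidate support, its coefficients have a density, which gives conditional richness. All candidate supports have equal size and are therefore maximal. Once a cell is fixed, every other table involves a digit that can still vary, which gives support intersection. This proves part 1.

*Step 3: reconstruction.* The atoms of $R_x$ have total norm at most $3b$, so $\|d-\tilde d\|\le2|Y_1|b^{-m}$. The density bound gives $\|d\|_{L^2}\le2$ and

$$\varepsilon\le3b^{-m}\le N^{-\sqrt e/12}.$$

For an unconditioned Gaussian, with probability $1-o(1)$ we have $|Y_1|\le\sqrt b$ and $Y_2/Y_1\in I_x$ for some $x$. Eq. (9) then gives

$$\frac{\operatorname{dist}(Y,\tilde V_{R_x})}{\operatorname{gap}(V,\tilde V_{R_x})}<b^{5/2-m}\le b^{-m/6}\le N^{-m/72}.\tag{10}$$

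This proves part 3.

*Step 4: failure of linear recoding.* The nonleading contributions have total norm at most $2|Y_1|/b$. The one active leading contribution is within $3|Y_1|/b$ of $d$. Conditioning removes probability at most $2/\sqrt b$, so the expectations below converge to their unconditioned values. In particular, $d$ has bounded fourth moments and second-moment matrix $\frac23I_3+o(1)$.

Fix a leading block, and let $f$ be its coefficient along a unit vector. A linear recoding predicts $f$ by a linear form $\psi$ in $d$, and $\|\psi\|_{L^4}=O(\|\psi\|_{L^2})$. The block is active with probability at most $b^{-2}$. Hölder's inequality gives

$$|\mathbb Ef\psi|\le O(b^{-1/2})\|f\|_{L^2}\|\psi\|_{L^2}.$$

Hence $\|f-\psi\|_{L^2}^2\ge(1-o(1))\|f\|_{L^2}^2$, uniformly over blocks and forms. Summing over leading blocks gives $\mathcal E^2\ge2-o(1)$. This completes part 2.

*Step 5: group norm and regrouping.* The bounds at the start of Step 4 give

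$$\mathcal N(\tilde G)=\mathbb E\|Y\|+o(1)=\sqrt{\pi/2}+o(1),\qquad\mathcal N(G)=2\sqrt{2/\pi}+o(1).$$

Their ratio tends to $\pi/4<0.8$.

A regrouping assigns the active leading contribution to at most one concept. Up to an $L^2$ error of $o(1)$, it therefore assigns all of $d$ to one concept or discards it. The resulting squared error is at least $2\min\{Y_1^2,Y_2^2\}$. For a standard Gaussian, $\mathbb E\min\{Y_1^2,Y_2^2\}=1-2/\pi>0.35$. The total true energy tends to $2$, which proves part 4. ∎

**Remark C.5 (Nearly perfect directness).** Normalize the atoms to unit vectors $\phi_j$ and put $B=100b^{22}$. Take new orthonormal vectors $f_{jl}$ for $l\le B$, orthogonal to the old space. Replace $\phi_j$ by the $B$ atoms

$$\phi_{jl}=\phi_j/10+f_{jl}-B^{-1}\textstyle\sum_{l'}f_{jl'},$$

which are always active together. Write $\bar c_j$ for the mean of $c_{jl}$ over $l$. On any two supports,

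$$\Big\|\sum_{j,l}c_{jl}\phi_{jl}\Big\|^2\ge B\sum_j\bar c_j^2+\sum_{j,l}(c_{jl}-\bar c_j)^2=\sum_{j,l}c_{jl}^2.$$

Since $\|\phi_{jl}\|^2\le1.01$, the new family is $0.99$-direct. Distances from signal vectors to active spaces are unchanged. With $b=m^2$ and $m$ large, there are $m^{O(1)}$ blocks and the ratio in Eq. (10) is at most $m^{-m/3}$. A polynomial covering inequality therefore fails even for $\alpha=0.99$.

### C.6 Proof for One or Three Supports

*Proof of Proposition 4.2. Three supports.* We show that, with directness on triples, Lemma C.3 holds at error $\beta_0$ without the second condition in Eq. (3).

If $E$ has diameter at most $N^{-8}$, there is nothing to prove. Otherwise take $t_0,t_1\in E$ more than $N^{-8}$ apart, and put $w=(g(t_1)-g(t_0))/(t_1-t_0)$. Then $\|Aw-v\|\le2N^8\beta_0$. Directness on triples gives

$$\|g(t)-g(t_0)-(t-t_0)w\|\le N^{10}\beta_0\qquad(t\in E).$$

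By the lemma's third hypothesis, each $t\in E$ has some $j\notin R(t)$ with $\|w_j\|\ge N^{-7}$. For a fixed such $j$, the identity $g_j(t)=0$ confines $t$ to an interval of length $2N^{17}\beta_0$. Thus $E$ has outer measure at most $2N^{18}\beta_0\le N^{-7}$.

Projecting out a core preserves directness on triples. The proofs of Theorems 3.4 and 3.5 therefore apply with $\beta_0$.

*One support.* Every support has at most $n+e$ blocks, so $|\mathcal R|\le N^{n+e+1}$. For each $R$, a top right singular vector $a$ of $(I-P_R)|_V$ satisfies

$$\operatorname{dist}(Y,\tilde V_R)\ge\operatorname{gap}(V,\tilde V_R)\,|\langle Y,a\rangle|.$$

Since $\Pr(|\langle Y,a\rangle|<\theta)\le\theta$, a union bound proves the first assertion.

For the second, take $m=e+3$ and $b=\lfloor N^{1/11}\rfloor\ge m^2$. In one copy of the construction, keep only the tables $(1,j)$ and their checks. Each support now has $e+2$ cells. On one support, the entry of table $(1,j)$ equals $z_j$. Thus $\|\Phi\mu\|\le1$ bounds that entry by $2b^j$ and the code norm by $4mb^3\le N$. Eqs. (8)–(10) use only the retained tables, so Eq. (2) fails with constant $N^{-e/72}$ with probability $1-o(1)$. ∎
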